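# LAG as One Inexact Gradient Step: A Short Convergence Proof for Lazily Aggregated Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the linear convergence theorem of Chen, Giannakis, Sun and Yin for the lazily aggregated gradient (LAG) method. When a whole run is regarded as one vector in a weighted Euclidean space, the LAG trigger becomes an ordinary relative error bound. The estimate for a single inexact gradient step then proves the theorem. The proof has two features: i) it uses no Lyapunov function, delayed recursion or tuned multiplier; and ii) it covers both trigger rules, arbitrary trigger weights and all stepsizes of the original analysis, with a rate that is at least as good. Other choices of the weights give the convex and nonconvex rates.

## 1 Introduction

This paper concerns the distributed problem

$$
\min_{\theta\in\mathbb R^n}\ \mathcal L(\theta)\qquad\text{with}\qquad \mathcal L(\theta):=\sum_{m=1}^M\mathcal L_m(\theta), \tag{1}
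$$

where worker $m$ holds the smooth, possibly nonconvex function $\mathcal L_m$, and a server holds the model $\theta$. The LAG method of Chen et al. (2018) saves communication over gradient descent (GD). It reuses a worker's last gradient until the resulting error is large compared with the last $D$ steps. Their main theorem, Theorem 1, states that LAG converges linearly if $\mathcal L$ is strongly convex or satisfies the Polyak–Łojasiewicz (PL) condition.

The difficulty is that the present error is controlled by *past* steps, so the trigger does not ensure descent at any given iteration. **Our goal** is to prove the theorem without constructing a quantity that decreases at every iteration.

### 1.1 Prior art

Two lines of work are relevant.

**Analyses of lazy aggregation.** Chen et al. (2018) add $D$ weighted squared steps to the objective and prove that the resulting Lyapunov function contracts. This takes two lemmas and $D+1$ coupled inequalities in $D+1$ auxiliary parameters. Potentials of the same type are used by Sun et al. (2019) for a general scheme with bounded delays, and by Zhu et al. (2026) in a short analysis of SAG, SAGA and IAG. The simplest analysis of lazy aggregation that we know is due to Richtárik et al. (2022). It treats a simplified trigger with one step of memory and requires a stepsize below $1/L$, so it does not give the original theorem.

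**Weighted sums and relative errors.** The closest technique is Lemma 1 of Aytekin et al. (2016), which solves a scalar recursion with delays by summing it against geometric weights. We borrow those weights. Applied to the one-step descent inequality of Chen et al., that summation also requires a stepsize below $1/L$. Stich and Karimireddy (2019) use slowly growing weights to absorb delays. Exponentially weighted quadratic constraints are standard in robust control (Boczar et al., 2015; Lessard et al., 2016), and Gürbüzbalaban et al. (2026) use them for delayed gradients. Gradient steps with relative error are classical (Carter, 1991; de Klerk et al., 2017), and our Lemma 1 is an elementary estimate of that kind. The passage from descent to a linear rate is Polyak's; see Karimi et al. (2016).

### 1.2 Our contributions

Our contribution is a reduction of LAG to one inexact gradient step. We sum over the run *before* estimating the inner product between the true and the aggregated gradients. After summation, past and present steps belong to the same vector. The delay then enters through a single number, the relative error of that vector.

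The whole proof of linear convergence is in Appendices A–C. It needs neither the Lyapunov function of the original proof nor a scalar recursion, and it treats stepsizes below and above $1/L$ alike. Appendix D checks that the original statement, with its exact constants, is recovered. Appendices E and F derive the convex and nonconvex rates from the same lemma. Beyond the standard inequalities for smooth and convex functions, no outside result is used.

**Notation.** As in the original paper, (1) is assumed to have a minimizer $\theta^*$. We write $F_k:=\mathcal L(\theta^k)-\mathcal L(\theta^*)$ and $g^k:=\nabla\mathcal L(\theta^k)$. The Lipschitz constants of $\nabla\mathcal L$ and $\nabla\mathcal L_m$ are $L$ and $L_m$. Iterations are numbered from $0$.

## 2 LAG as an inexact gradient method

Fix a stepsize $\alpha>0$ and trigger weights $\xi_1,\dots,\xi_D\ge0$. Let $\hat\theta_m^k$ be the point at which the stored gradient of worker $m$ was evaluated. The **LAG iteration** is

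$$
\theta^{k+1}=\theta^k-\alpha v^k\qquad\text{with}\qquad v^k:=\sum_{m=1}^M\nabla\mathcal L_m(\hat\theta_m^k). \tag{2}
$$

With the threshold $T_k:=(\alpha M)^{-2}\sum_{d=1}^D\xi_d\|\theta^{k+1-d}-\theta^{k-d}\|^2$, the worker-side and server-side rules are

$$
\textbf{LAG-WK:}\qquad \|\nabla\mathcal L_m(\hat\theta_m^{k-1})-\nabla\mathcal L_m(\theta^k)\|^2\le T_k, \tag{3a}
$$

$$
\textbf{LAG-PS:}\qquad L_m^2\|\hat\theta_m^{k-1}-\theta^k\|^2\le T_k. \tag{3b}
$$

If the chosen condition holds, worker $m$ skips its upload and $\hat\theta_m^k=\hat\theta_m^{k-1}$. Otherwise $\hat\theta_m^k=\theta^k$.

The initial copies $\hat\theta_m^{-1}$ are arbitrary. For $-D\le k<0$, put $v^k:=(\theta^k-\theta^{k+1})/\alpha$. Unless stated otherwise, we start from $\theta^{-D}=\dots=\theta^0$, as in Chen et al. (2018, Appendix H), so these vectors vanish.

Let $p\le1$ bound the fraction of workers that skip in any iteration. One may always take $p=1$. Since (3b) implies (3a), the error $v^k-g^k$ is a sum of at most $pM$ vectors of norm at most $\sqrt{T_k}$. Hence

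$$
\|v^k-g^k\|^2\le p^2\sum_{d=1}^D\xi_d\|v^{k-d}\|^2. \tag{4}
$$

This is all we use about the triggers. If the right side of (4) were $s^2\|v^k\|^2$, the following lemma would give the descent at step $k$.

**Lemma 1 (one inexact step).** *Let $g,v$ be vectors in a real inner product space with $\|v-g\|\le s\|v\|$, where $0\le s<1$. Then*

$$
2\alpha\langle g,v\rangle-L\alpha^2\|v\|^2\ge a(s)\|g\|^2,
\qquad\text{where}\qquad
a(s):=\alpha+\alpha\min_{\pm}\frac{1-s^2-\alpha L}{(1\pm s)^2}. \tag{5}
$$

Two remarks explain the constant.

**R1)** Equivalently, $a(s)=\min_\pm\alpha_\pm(2-L\alpha_\pm)$ with $\alpha_\pm:=\alpha/(1\pm s)$. This is the descent constant of exact GD at the worse of two stepsizes. It is positive exactly when $\alpha L<2(1-s)$.

**R2)** If $\alpha L\le1-s^2$, then $a(s)\ge\alpha$.

## 3 Iteration complexity

We keep the assumptions of Chen et al. (2018) and their numbering.

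**Assumption 1:** *Each $\mathcal L_m$ is $L_m$-smooth, and their sum is $L$-smooth.*

**Assumption 2:** *The objective $\mathcal L$ is coercive and convex.*

**Assumption 3:** *For some $\mu>0$, the PL inequality $\|g^k\|^2\ge2\mu F_k$ holds for all $k\ge0$.*

Assumption 3 holds if $\mathcal L$ is $\mu$-strongly convex. We write $\kappa:=L/\mu$.

For a horizon $K\ge1$, regard $g:=(g^0,\dots,g^{K-1})$ and $v:=(v^0,\dots,v^{K-1})$ as single vectors. Positive weights $w_k$ define the **trajectory inner product**

$$
\langle x,y\rangle_w:=\sum_{k=0}^{K-1}w_k\langle x^k,y^k\rangle,
$$

with norm $\|\cdot\|_w$. For $0\le c<1$, define the **relative error**

$$
s(c):=p\Big(\sum_{d=1}^D\xi_d(1-c)^{-d}\Big)^{1/2}. \tag{6}
$$

The next lemma says that LAG satisfies the descent inequality of GD on weighted average.

**Lemma 2 (descent on average).** *Under Assumption 1, let $c\in[0,1)$ satisfy $s:=s(c)<1$, and let the weights satisfy $(1-c)w_{k+1}\le w_k$. Then $\|v-g\|_w\le s\|v\|_w$, and*

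$$
\sum_{k=0}^{K-1}w_k(F_k-F_{k+1})\ge\frac{a(s)}2\sum_{k=0}^{K-1}w_k\|g^k\|^2. \tag{7}
$$

All three convergence theorems hold in the range

$$
0<\alpha L<2\big(1-s(0)\big). \tag{8}
$$

Every $\alpha\in(0,2/L)$ lies in this range when the $\xi_d$ are small enough. For instance, $\alpha=1/L$ does whenever $\sum_d\xi_d<1/4$.

### 3.1 Convergence in the strongly convex case

**Theorem 1 (strongly convex or PL case).** *Let Assumptions 1 and 3 hold, and let $c\in(0,1)$ satisfy*

$$
s(c)<1\qquad\text{and}\qquad c\le\mu\,a(s(c)). \tag{9}
$$

*Then, for both LAG-WK and LAG-PS and for all $K\ge0$,*

$$
\mathcal L(\theta^K)-\mathcal L(\theta^*)\le(1-c)^K\big(\mathcal L(\theta^0)-\mathcal L(\theta^*)\big). \tag{10}
$$

*Under (8), such a $c$ exists and can be chosen to depend only on $\alpha L$, $\{\xi_d\}$, $p$ and $\kappa$.*

**Iteration complexity.** Consider the parameters of Chen et al.: $\xi_d=\xi\in(0,1/D)$ and $\alpha=(1-\eta)/L$, where $\eta:=\sqrt{D\xi}$. Take $c:=(1-\eta)/\max\{\kappa,D\}$. Bernoulli's inequality gives $(1-c)^D\ge\eta$, so $s(c)^2\le\eta^2/\eta=1-\alpha L$. By R2, $\mu a(s(c))\ge\alpha\mu\ge c$. Thus (9) holds, and $F_K\le\epsilon F_0$ as soon as

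$$
K\ge\frac{\max\{\kappa,D\}}{1-\sqrt{D\xi}}\,\log(1/\epsilon). \tag{11}
$$

For $D\le\kappa$, which Chen et al. assume in their Appendix C, this is exactly their iteration complexity.

**Comparison with the original statement.** The original theorem is phrased in terms of the auxiliary parameters $\beta_1,\dots,\beta_D,\rho>0$ of its proof. Put

$$
\beta_{D+1}:=0,\qquad t:=\alpha L-1+2\alpha\beta_1,\qquad\lambda:=1+(1+\rho^{-1})t.
$$

That proof multiplies Young's inequality by $t/(2\alpha)$, so it presupposes $t\ge0$. Its conclusion is $F_K\le(1-c_\beta)^K\mathbb V^0$, where $\mathbb V^0:=F_0+\sum_d\beta_d\|\theta^{1-d}-\theta^{-d}\|^2$ and

$$
c_\beta:=\min\Big\{\alpha\mu\big(1-(1+\rho)t\big),\ \min_{1\le d\le D}\Big(1-\frac{\beta_{d+1}}{\beta_d}-\frac{\lambda p^2\xi_d}{2\alpha\beta_d}\Big)\Big\}. \tag{12}
$$

With the standard start, $\mathbb V^0=F_0$. No choice of these parameters gives a better rate than Theorem 1.

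**Proposition 1 (original constants).** *Let $t\ge0$, and let $c\in(0,1)$ satisfy $c\le c_\beta$. Then:*

*i) the number $c$ satisfies (9), and therefore (8) holds;*

*ii) under Assumptions 1 and 3, $F_K\le(1-c)^K\mathbb V^0$ even if $\theta^{-1},\dots,\theta^{-D}$ are arbitrary.*

Theorem 1 can be strictly better. We always have $c_\beta\le\alpha\mu$, whereas (9) allows $c$ to approach $\alpha\mu(2-\alpha L)$ as the $\xi_d$ tend to zero.

### 3.2 Convergence in the (non)convex case

Theorem 1 uses geometric weights in Lemma 2. Quadratic and constant weights give the other two theorems of Chen et al.

**Theorem 2 (convex case).** *If Assumptions 1 and 2 and condition (8) hold, then $F_K=O(1/K)$ for both trigger rules.*

**Theorem 3 (nonconvex case).** *If Assumption 1 and condition (8) hold, then for both trigger rules $\sum_{k\ge0}\|g^k\|^2\le2F_0/a(s(0))$, and*

$$
\min_{1\le k\le K}\|\nabla\mathcal L(\theta^k)\|^2=o(1/K),\qquad
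\min_{1\le k\le K}\|\theta^{k+1}-\theta^k\|^2=o(1/K).
$$

The original proofs of these theorems require (12) to be positive with $\mu$ replaced by $1/2$. Part i) of Proposition 1 is purely algebraic, so (8) covers all such parameters.

For $\alpha=(1-\sum_d\xi_d)/L>0$, Theorem 3 and R2 give $\min_{0\le k<K}\|g^k\|^2\le2F_0/(\alpha K)$. This bound and (11) are the only convergence estimates used in the communication bounds of Chen et al. Those bounds therefore carry over unchanged, and we do not repeat their count of uploads.

## 4 Conclusions

In a weighted norm on the whole run, LAG is a gradient step with relative error $s$. On average it therefore has the descent guarantee of exact GD at the worse of the stepsizes $\alpha/(1\pm s)$. This explains the stepsize range, and it gives the linear, convex and nonconvex rates from one inequality. Since the triggers enter only through (4), the proofs apply to any gradient approximation that satisfies that bound.

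## A Proof of Lemma 1

Squaring the hypothesis gives $2\langle g,v\rangle\ge\|g\|^2+(1-s^2)\|v\|^2$. Hence

$$
2\alpha\langle g,v\rangle-L\alpha^2\|v\|^2\ge\alpha\|g\|^2+\alpha(1-s^2-\alpha L)\|v\|^2.
$$

By the triangle inequality, $\|v\|$ lies between $\|g\|/(1+s)$ and $\|g\|/(1-s)$. The right side is smallest at one of these endpoints, which gives (5). ∎

## B Proof of Lemma 2

Multiply (4) by $w_k$ and sum over $0\le k<K$. For $k<d$ we have $v^{k-d}=0$, and for $k\ge d$ we have $w_k\le(1-c)^{-d}w_{k-d}$. Therefore

$$
\|v-g\|_w^2\le p^2\sum_{d=1}^D\xi_d\sum_{k=0}^{K-1}w_k\|v^{k-d}\|^2\le s^2\|v\|_w^2. \tag{13}
$$

Smoothness gives $F_k-F_{k+1}\ge\alpha\langle g^k,v^k\rangle-\frac{L\alpha^2}2\|v^k\|^2$, so

$$
\sum_{k=0}^{K-1}w_k(F_k-F_{k+1})\ge\alpha\langle g,v\rangle_w-\frac{L\alpha^2}2\|v\|_w^2. \tag{14}
$$

By (13) and Lemma 1, the right side is at least $\frac{a(s)}2\|g\|_w^2$. ∎

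## C Proof of Theorem 1

Assumption 3 and (9) give $\frac12a(s(c))\|g^k\|^2\ge cF_k$. Lemma 2 with $w_k=(1-c)^{-k-1}$ then yields

$$
0\le\sum_{k=0}^{K-1}w_k\big((1-c)F_k-F_{k+1}\big)=F_0-(1-c)^{-K}F_K,
$$

which is (10). Under (8), both inequalities in (9) are strict at $c=0$, by R1. By continuity they hold for all small $c>0$. They involve only $c$, $\alpha L$, $\{\xi_d\}$, $p$ and $\kappa$. ∎

## D Proof of Proposition 1

Write $q:=1-c$ and $s:=s(c)$. By (12), $\lambda p^2\xi_d\le2\alpha(q\beta_d-\beta_{d+1})$. Multiplying by $q^{j-1-d}$ and summing over $d\ge j$ gives

$$
\lambda p^2\sum_{d=j}^D\xi_dq^{j-1-d}\le2\alpha\beta_j\qquad(1\le j\le D). \tag{15}
$$

For $j=1$ this reads $\alpha L-1\le t-\lambda s^2$. Also, (12) gives $\frac c{\alpha\mu}-1\le-(1+\rho)t$. So for any vectors $g,v$ in a real inner product space,

$$
\begin{aligned}
\frac c{\alpha\mu}\|g\|^2-2\langle g,v\rangle+\alpha L\|v\|^2
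&\le\|v-g\|^2+t\big(\|v\|^2-(1+\rho)\|g\|^2\big)-\lambda s^2\|v\|^2\\
&\le\lambda\big(\|v-g\|^2-s^2\|v\|^2\big).
\end{aligned}\tag{16}
$$

The last step uses $t\ge0$ and $\|v\|^2\le(1+\rho)\|g\|^2+(1+\rho^{-1})\|v-g\|^2$.

i) Take the scalars $v=1$ and $g=1\pm s$ in (16). This gives

$$
\frac c\mu(1\pm s)^2\le2\alpha(1\pm s)-L\alpha^2.
$$

Hence $s<1$, and $c\le\mu a(s)$ by R1. It also follows that $\alpha L<2(1-s)\le2(1-s(0))$.

ii) Take $w_k=q^{-k-1}$. Inequality (14) does not depend on the start. Together with Assumption 3 and (16), it gives

$$
q^{-K}F_K-F_0=\sum_{k=0}^{K-1}w_k\big(cF_k-(F_k-F_{k+1})\big)\le\frac{\alpha\lambda}2\big(\|v-g\|_w^2-s^2\|v\|_w^2\big).
$$

In the double sum in (13), the terms with $k\ge d$ still total at most $s^2\|v\|_w^2$. Group the remaining terms by $j=d-k$. By (15), the right side above is at most

$$
\frac{\alpha\lambda p^2}2\sum_{j=1}^D\|v^{-j}\|^2\sum_{d=j}^D\xi_dq^{j-1-d}\le\alpha^2\sum_{j=1}^D\beta_j\|v^{-j}\|^2=\mathbb V^0-F_0.\qquad∎
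$$

## E Proof of Theorem 2

Lemma 2 with $c=0$ and $w_k=1$ gives $F_K\le F_0$ for all $K$. By coercivity, there is an $R$ with $\|\theta^k-\theta^*\|\le R$ for all $k$. By convexity, $F_k\le R\|g^k\|$.

By (8) and continuity, we can fix $c\in(0,1)$ with $s(c)<1$ and $a:=a(s(c))>0$. Put $k_0:=D+2/c$ and $w_k:=(k+k_0)(k+k_0+1)$. Then $w_{k+1}/w_k\le1+c\le(1-c)^{-1}$ and $w_k-w_{k-1}=2(k+k_0)$. Summation by parts in (7) gives

$$
w_{K-1}F_K-w_{-1}F_0\le\sum_{k=0}^{K-1}\Big(2R(k+k_0)\|g^k\|-\frac a2(k+k_0)^2\|g^k\|^2\Big)\le\frac{2R^2K}a,
$$

because $2Rx-ax^2/2\le2R^2/a$ for every real $x$. Since $w_{K-1}\ge K^2$, we obtain $F_K\le k_0^2F_0/K^2+2R^2/(aK)$. ∎

## F Proof of Theorem 3

Apply Lemma 2 with $c=0$ and $w_k=1$, and let $K\to\infty$. This gives the stated bound on $\sum_k\|g^k\|^2$. The lemma also gives $\|v\|_w\le\|g\|_w/(1-s(0))$, so $\sum_k\|\theta^{k+1}-\theta^k\|^2<\infty$. Finally, every summable nonnegative sequence satisfies

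$$
\frac K2\min_{1\le k\le K}x_k\le\sum_{k>K/2}x_k\longrightarrow0.\qquad∎
$$

**Other starts.** Both sublinear rates persist for arbitrary $\theta^{-1},\dots,\theta^{-D}$. Begin the trajectory vectors at $k=-D$, put $g^k:=v^k$ for $-D\le k<0$, and put $v^k:=0$ for $k<-D$. The weights in Appendices E and F satisfy the growth condition from $k=-D$ onward, so (13) holds for the longer vectors. Lemma 1 then gives (7) with $\alpha\sum_{k=-D}^{-1}w_k\|v^k\|^2$ added to its left side. This term does not depend on $K$, so it changes only the constants in the two proofs.
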